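# Polynomially Many Vertex LMIs for Data-Driven Stabilization of Nonlinear Systems with Libraries of Bounded Spread

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Huang and Zhao stabilize an unknown nonlinear system from noisy data by imposing a linear matrix inequality (LMI) at each vertex of a box that encloses a known library of basis functions. With $N$ distinct nonconstant functions, this takes at least $2^N$ LMIs. We show that $O_h(N^{\lceil h\rceil+5})$ of these LMIs suffice, where $h$ bounds the *spread* of the library, a Hellinger-type measure of its joint variation over the state region. Such a subset can be drawn at random, and one of size $N^{O(h+1)}$ can be listed deterministically. The spread is bounded independently of the state dimension for monomials of bounded degree. The same holds for functions of bounded normalized curvature when each state enters boundedly many of them. Every solution of the original LMIs remains a solution, and its certified region of attraction (ROA) does not shrink. For a family of cubic systems with $n$ states and noise-free data, the certified radius rises from less than $\sqrt2$ to any value below $n^{1/4}$. Among polytopes inside the box, our exponent is optimal in the worst case up to an additive constant. The general constants are large, but common libraries admit small sets: the scalability benchmark of Li, Huang and Zhao needs $n+1$ LMIs instead of $2^n$.

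## I. Introduction

First principles often reveal which nonlinear terms occur in a plant without revealing their coefficients. Direct data-driven control then seeks a feedback that works for all coefficients compatible with a noisy experiment. Its certificate must cover both the unknown coefficients and the variation of the nonlinear terms over a region of states. For energy-bounded noise, one LMI handles the coefficients. This paper concerns the cost of handling the nonlinear terms.

*Related Work:*

Data-dependent LMIs for linear systems were developed in [2]–[4]. Nonlinear extensions use sums of squares [5], nonlinearity cancellation [6], or Koopman bilinear realizations [7]. Designs for parameter-varying systems [8], [9] start from a given scheduling set.

The closest work is that of Li, Huang and Zhao [1]. Their main result, [1, Thm. 4], bounds each basis function separately over a ball and imposes an LMI at every vertex of the resulting box. It yields a linear feedback and an explicit ROA. They leave open how to reduce the exponential number of vertices by using the dependence of all entries on one state vector.

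Existing reductions do not settle this question. Exact vertex reductions for interval matrices remain exponential [10]. The matrix cube relaxation [11] has polynomial size, but its feasibility is guaranteed only after the box is shrunk. Parameter reduction [12] and circumscribed simplices [13] produce sets that need not stay inside the original one, so they need not preserve feasibility.

Our tools come from convex geometry and derandomization. The convex hull of random sign vectors contains a multiple of the intersection of a cube and a ball [14]. General versions use half-space depth [15]–[17], and we pass from depth to a convex hull by the standard $\varepsilon$-net argument [18]. Our deterministic construction adapts the idea of Rabani and Shpilka [19] of serving groups of coordinates by small sample spaces, together with the fourth moment method [20]. The additional difficulty here is that the range of the library touches the boundary of the box and may be centered arbitrarily close to it. No shrinking factor is allowed.

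*Contributions:*

- We prove the guarantee of [1, Thm. 4] from a subset of its LMIs. The subset has polynomial size for libraries of bounded spread (Theorems 1 and 3).
- We bound the spread independently of the dimension for monomials of bounded degree, and for libraries of bounded curvature and bounded overlap (Lemma 1).
- For polytopes inside the box, we show that the exponent is optimal in the worst case up to an additive constant, and that neither the curvature bound nor the overlap bound can be dropped (Theorem 4).
- We give noise-free examples on which the certified radius improves by an unbounded factor (Proposition 1).

*Notations and Definition:*

We write $|\cdot|$ for the Euclidean norm or the cardinality, $\mathcal B_r=\{x\in\mathbb R^n:|x|\le r\}$, and $t_+=\max\{t,0\}$. For a vector $a$ and an index set $S$, $a_S$ is the subvector and $a(S)=\sum_{i\in S}a_i$. The all-ones vector is $\mathbf 1$. A set is an ROA if all trajectories starting in it converge to the origin.

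## II. Model-Based Controller

The selection of vertices involves only the library. We therefore develop it for known coefficients and reuse it in Section III.

### A. Problem Formulation

Fix $r>0$ and consider
$$x^+=A(x)x+B(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m. \tag{1}$$

**Assumption 1.** There are known continuous vector functions $\xi_1,\dots,\xi_{n+m}$, on a domain containing $\mathcal B_r$, and a constant matrix $Z$ such that
$$[A(x)\ \ B(x)]=ZQ(x),\qquad Q(x):=\operatorname{blkdiag}(\xi_1(x),\dots,\xi_{n+m}(x)).$$

This is [1, Assumption 1]. The vertex set $\bar{\mathcal Q}$ of [1] is obtained by replacing each entry of each $\xi_j$, independently, with its minimum or maximum over $\mathcal B_r$.

Let $g_1,\dots,g_N$ be the distinct entries that are nonconstant on $\mathcal B_r$. We take $N\ge2$, since otherwise two vertices suffice. Let $\theta_i$ be an affine rescaling of $g_i$ with range $[0,1]$ on $\mathcal B_r$, oriented so that
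$$c_i:=\theta_i(0)\le \tfrac12 .$$
Then $Q(x)=\widehat Q(\theta(x))$ for an affine map $\widehat Q$ that sends $\{0,1\}^N$ injectively into $\bar{\mathcal Q}$.

Call a finite set $\mathcal V\subset[0,1]^N$ *enclosing* if $\theta(\mathcal B_r)\subseteq\operatorname{conv}\mathcal V$. Every enclosing set satisfies
$$Q(\mathcal B_r)\ \subseteq\ \operatorname{conv}\widehat Q(\mathcal V)\ \subseteq\ \operatorname{conv}\bar{\mathcal Q}. \tag{2}$$
The first inclusion will give stability. The second ensures that no solution of the LMIs in [1] is lost.

**Problem 1.** Find an enclosing set of polynomial size, and use it to design an exponentially stabilizing feedback $u=Kx$ with a certified ROA.

### B. Vertex Selection

Define the *spread* of the library as
$$h_*:=\max_{x\in\mathcal B_r}\ \sum_{i=1}^N\Big(\sqrt{\theta_i(x)}-\sqrt{c_i}\Big)^2 .$$
We have $0<h_*\le N$. The spread is subadditive under unions of libraries, so an arbitrary additional function increases it by at most one.

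**Lemma 1.**

(a) If every $g_i$ is a monomial of degree at most $d$, then $h_*\le e^d$.

(b) Suppose that each $\theta_i$ depends only on $x_{I_i}$, and that each state index belongs to at most $\Delta$ of the sets $I_i$. Suppose also that, for some $\Lambda\ge1$ and vectors $a_i$,
$$|\theta_i(x)-c_i-a_i^\top x_{I_i}|\le\frac{\Lambda|x_{I_i}|^2}{2r^2}\qquad\forall x\in\mathcal B_r. \tag{3}$$
Then $h_*\le3\Lambda\Delta$.

*Proof.* Part (a) follows from the multinomial theorem. In (b), nonnegativity of $\theta_i$ forces $a_i$ to be small when $c_i$ is small. The computations are in Appendix A. ∎

We call $\Delta$ the overlap and $\Lambda$ the curvature. Condition (3) holds if $\theta_i$ is $C^2$ with $\|\nabla^2\theta_i\|\le\Lambda/r^2$ on $\mathcal B_r$.

**Theorem 1.** Under Assumption 1, let $h\ge h_*$.

(a) *Sampled vertices.* Let $0<\beta<1$ and
$$\delta:=(2N)^{-\lceil h\rceil-1}N^{-2}\exp\big(-4(2h+3)^2h-16\big).$$
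Draw $M\ge\delta^{-1}\big((N+1)^2+\ln(1/\beta)\big)$ independent points of $\{0,1\}^N$, with independent coordinates of means $\max\{c_i,1/N\}$. They form an enclosing set with probability at least $1-\beta$. In particular, some enclosing subset of $\{0,1\}^N$ has at most $C_hN^{\lceil h\rceil+5}$ elements, where $C_h$ depends only on $h$.

(b) *Explicit vertices.* An enclosing subset of $\{0,1\}^N$ with at most $(2N)^{20J}$ elements, where $J=\lceil7200(h+1)\rceil$, can be listed deterministically from $N$, $c$ and $h$.

(c) *Explicit points with small constants.* Suppose that integers $s_0,s_1\ge0$ satisfy
$$\sum_{i:\,c_i=0}\theta_i(x)\le s_0,\qquad \sum_{i:\,c_i>0}\Big(\frac{\theta_i(x)}{c_i}-1\Big)^2\le s_1\qquad\forall x\in\mathcal B_r.$$
Then there is an explicit enclosing set with at most $(N+1)^{s_0}(4N)^{(2s_1-1)_+}$ elements.

*Proof.* For (a), every closed half-space meeting $\theta(\mathcal B_r)$ has probability at least $\delta$. For (b), we threshold piecewise cubic polynomials over a finite field. For (c), we combine sparse vectors with pieces of Hadamard rows. Appendix B contains the constructions and proofs. ∎

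Part (b) shows that randomness is unnecessary, but its exponent is far too large for computation. Part (c) is the practical construction.

### C. Model-Based Controller Design

For $\Gamma\succ0$ and $\epsilon>0$, put $P=\Gamma^{-1}$, $\lambda_+=\lambda_{\max}(\Gamma)$, $\lambda_-=\lambda_{\min}(\Gamma)$, and
$$\mathcal R:=\{x\in\mathcal B_r:\ x^\top(P-\epsilon P^2)x\le r^2/\lambda_+\}. \tag{4}$$

**Theorem 2.** Under Assumption 1, let $\mathcal V$ be enclosing. Suppose that $\Gamma\succ0$, $\epsilon>0$ and $Y$ satisfy
$$\begin{bmatrix}-\Gamma& Z\widehat Q(v)\begin{bmatrix}\Gamma\\ Y\end{bmatrix}\\ *&-\Gamma+\epsilon I\end{bmatrix}\preceq0\qquad\forall v\in\mathcal V. \tag{5}$$
Then, with $K=Y\Gamma^{-1}$, the set $\mathcal R$ is a positively invariant neighborhood of the origin for the closed loop. Every trajectory starting in $\mathcal R$ satisfies
$$x(k)^\top Px(k)\le(1-\epsilon/\lambda_+)^k\,x(0)^\top Px(0). \tag{6}$$

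*Proof.* The matrix in (5) is affine in $v$, so (5) holds at $v=\theta(x)$ for all $x\in\mathcal B_r$. A Schur complement and a congruence with $P$ give
$$(A(x)+B(x)K)^\top P(A(x)+B(x)K)\preceq P-\epsilon P^2\preceq(1-\epsilon/\lambda_+)P. \tag{7}$$
Hence the closed loop maps $\mathcal R$ into the ellipsoid $\{x:x^\top Px\le r^2/\lambda_+\}$. This ellipsoid lies in $\mathcal B_r$, and therefore in $\mathcal R$. Iterating (7) yields (6). ∎

## III. Data-Driven Controller

### A. Problem Formulation

Now $Z$ is unknown. An experiment on (1) with additive process noise provides states $x_d(0),\dots,x_d(T)$ and inputs $u_d(0),\dots,u_d(T-1)$. For $0\le k<T$, let $X_1$ have the columns $x_d(k+1)$, and let $W$ have the columns $Q(x_d(k))\left[\begin{smallmatrix}x_d(k)\\u_d(k)\end{smallmatrix}\right]$. Then $X_1=ZW+D_0$, where $D_0$ collects the noise.

**Assumption 2.** $D_0D_0^\top\preceq\Theta$ for a known matrix $\Theta$.

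Set $\mathbf A=WW^\top$, $\mathbf B=-X_1W^\top$ and $\mathbf C=X_1X_1^\top-\Theta$. The coefficients consistent with the data form the set
$$\mathcal C=\{\hat Z:\Psi(\hat Z)\preceq0\},\qquad \Psi(\hat Z):=\hat Z\mathbf A\hat Z^\top+\hat Z\mathbf B^\top+\mathbf B\hat Z^\top+\mathbf C,$$
which contains $Z$.

**Problem 2.** Solve Problem 1 with one gain and one ROA for all $\hat Z\in\mathcal C$.

### B. Data-Driven Controller Design

Define
$$F(Q):=\begin{bmatrix}-\Gamma-\mathbf C&0&\mathbf B\\0&-\Gamma+\epsilon I&-G^\top\\ \mathbf B^\top&-G&-\mathbf A\end{bmatrix},\qquad G:=Q\begin{bmatrix}\Gamma\\Y\end{bmatrix}.$$
The result [1, Thm. 4] assumes that $W$ has full row rank and that $F(Q)\preceq0$ for all $Q\in\bar{\mathcal Q}$. Taking $\epsilon<\lambda_-$, it certifies the ROA $\mathcal B_{r_0}$, where
$$r_0^2=r^2\min\Big\{1,\ \frac{\lambda_+\lambda_-}{\lambda_+^2-\epsilon\lambda_-}\Big\}.$$
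Our main result is the following.

**Theorem 3.** Under Assumptions 1 and 2, let $\mathcal V$ be enclosing, and consider the LMIs
$$\Gamma\succ0,\qquad\epsilon>0,\qquad F(\widehat Q(v))\preceq0\quad\forall v\in\mathcal V. \tag{8}$$

(i) If (8) holds and $K=Y\Gamma^{-1}$, then for every system in $\mathcal C$ the set $\mathcal R$ is a positively invariant ROA on which (6) holds.

(ii) Every solution of the LMIs in [1, Thm. 4] solves (8), and for that solution $\mathcal B_{r_0}\subseteq\mathcal R$.

(iii) For any $h\ge h_*$, the set $\mathcal V$ can be chosen independently of the data so that (8) retains at most
$$\min\{2^N,\ C_hN^{\lceil h\rceil+5}\}$$
of the vertex LMIs in [1]. This number is polynomial in $n$ for the libraries of Lemma 1(a) with fixed $d$, and for those of Lemma 1(b) with fixed $\Lambda$ and $\Delta$. For both classes, a choice of polynomial size can also be made deterministically.

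*Proof.* (i) We use the usual S-procedure argument [3], which needs no rank condition. Multiplying $F(\widehat Q(v))$ on the left by $\left[\begin{smallmatrix}I&0&-\hat Z\\0&I&0\end{smallmatrix}\right]$ and on the right by its transpose gives
$$\begin{bmatrix}-\Gamma-\Psi(\hat Z)&\hat ZG\\ *&-\Gamma+\epsilon I\end{bmatrix}\preceq0 .$$
For $\hat Z\in\mathcal C$ we have $-\Psi(\hat Z)\succeq0$. Thus (5) holds with $\hat Z$ in place of $Z$, and Theorem 2 applies.

(ii) For fixed decision variables, $F$ is affine in $Q$. The second inclusion in (2) therefore gives (8). If $|x|\le r_0$, then
$$x^\top(P-\epsilon P^2)x\le\Big(\frac1{\lambda_-}-\frac{\epsilon}{\lambda_+^2}\Big)r_0^2\le\frac{r^2}{\lambda_+}.$$

(iii) Apply Theorem 1(a),(b) and Lemma 1. In the two classes, $N\le(n+1)^d$ and $N\le n\Delta$, respectively. ∎

### C. Disturbances and Input Saturation

The LMIs of [1, Thms. 5 and 6], which treat disturbances and input saturation, are also affine in $Q$. Their proofs use $\bar{\mathcal Q}$ only through $Q(\mathcal B_r)\subseteq\operatorname{conv}\bar{\mathcal Q}$. By (2), both results hold with $\widehat Q(\mathcal V)$ in place of $\bar{\mathcal Q}$, under their other hypotheses, and no solution is lost.

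### D. Discussion on the Number of Vertices

The next bounds apply to all enclosing sets, including those with points that are not vertices of the box. They do not concern nonpolytopic certificates.

**Theorem 4.** Let $r=1$ and let $\mathcal V$ be enclosing.

(a) If $g_j=\min\{1,sx_j^2\}$ for $j=1,\dots,n$, with an integer $1\le s\le n$, then $h_*\le s$ and $|\mathcal V|\ge\binom Ns$.

(b) If $g_j=|x_j|^\gamma$ for $j=1,\dots,n$, with $0<\gamma<2$ and $n$ even, then $|\mathcal V|\ge2^{(n/2)^{1-\gamma/2}}$.

(c) If the library consists of $(x_j-x_l)^2$ for all $j<l$, with $n\ge4$ even, then $|\mathcal V|\ge2^{\sqrt n-1}/(n+1)$.

*Proof.* A point on a face of the box can only be a convex combination of points on that face. Appendix C counts how many of the relevant faces one point can serve. ∎

By (a), for a fixed integer $h$ the optimal worst-case exponent lies between $h$ and $h+5$. The library in (b) has overlap one but violates (3). The library in (c) satisfies (3) with $\Lambda=2$ but has overlap $n-1$. Thus neither condition of Lemma 1(b) alone gives a polynomial bound.

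## IV. Comparative Studies

The comparisons in this section are analytical.

### A. Number of LMIs

Theorem 1(c) gives the following counts, where $j=1,\dots,n$.

| Nonconstant entries | $(s_0,s_1)$ | LMIs in [1] | LMIs in (8), at most |
|---|---|---|---|
| $x_j^2$ | $(1,0)$ | $2^n$ | $n+1$ |
| $\operatorname{sinc}x_j$, with $r\le\pi$ | $(2,0)$ | $2^n$ | $(n+1)^2$ |
| $x_j$, generating each product $x_jx_l$ and $x_ju_l$ once | $(0,1)$ | $2^{n(n+1)/2+nm}$ | $4n$ |
| all monomials of degree 1 and 2 | $(1,3)$ | at least $2^N$ | $(N+1)(4N)^5$ |

The second row uses $t^2/12\le1-\operatorname{sinc}t\le t^2/6$ for $|t|\le\pi$. The other rows use (9) below. The first row is the scalability benchmark of [1]. At $n=13$, where [1] reports timeouts, it has 14 LMIs instead of 8192.

### B. Region of Attraction

The discarded LMIs are not redundant: they can restrict the certified region.

**Proposition 1.** Consider
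$$x^+=2x+\frac1n\mathbf 1\sum_{j=1}^nx_j^3+u,\qquad m=n,$$
with $\xi_j=(1,x_j^2)$ and $\xi_{n+j}=1$ for $j\le n$. Suppose that $\Theta=0$ and that $W$ has full row rank. The LMIs of [1, Thm. 4] are infeasible for $r\ge\sqrt2$. With $\mathcal V=\{0,e_1,\dots,e_n\}$, the LMIs (8) certify $\mathcal R=\mathcal B_r$ for every $r<n^{1/4}$.

*Proof.* The closed-loop matrix at $v$ is $2I+K+(r^2/n)\mathbf 1v^\top$. As in (7), the LMIs of [1] make it a strict contraction in the norm $(x^\top Px)^{1/2}$ at both $v=0$ and $v=\mathbf 1$. The difference of these two matrices has eigenvalue $r^2$. Hence $r^2<2$.

For the second claim, $\mathcal V$ is enclosing because $\sum_j\theta_j(x)\le1$. Here $\mathbf B=-Z\mathbf A$ and $\mathbf C=Z\mathbf AZ^\top$, so $F\preceq0$ is equivalent to
$$\begin{bmatrix}-\Gamma&ZG\\ *&-\Gamma+\epsilon I+G^\top\mathbf A^{-1}G\end{bmatrix}\preceq0 .$$
Put $\rho=r^2/\sqrt n<1$, $\Gamma=\gamma I$, $Y=-2\gamma I$ and $\epsilon=\gamma(1-\rho^2)/2$. On $\mathcal V$ we have $\|ZG\|\le\gamma\rho$ and $G^\top\mathbf A^{-1}G=O(\gamma^2)$. For small $\gamma>0$, the lower right block is at most $-\gamma\rho^2I$, and the inequality follows. By (4), $\mathcal R=\mathcal B_r$. ∎

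## V. Conclusion

For libraries of bounded spread, polynomially many of the vertex LMIs in [1] give the same stability guarantee, retain all solutions, and certify at least the same region. The spread determines the worst-case exponent up to an additive constant. It remains open whether the exponent $h+O(1)$ can be attained by an explicit construction, and whether nonpolytopic certificates can treat the libraries of Theorem 4(b),(c) in polynomial size without loss.

## Appendix: Proofs of the Theoretical Results

### A. Proof of Lemma 1

Rescale the state so that $r=1$.

(a) For a multi-index $\alpha$ of degree $l\ge1$, the weighted AM–GM inequality gives $\max_{\mathcal B_1}x^{2\alpha}=\prod_j(\alpha_j/l)^{\alpha_j}$, with $0^0=1$. Put $t_\alpha=x^\alpha/\max_{\mathcal B_1}|x^\alpha|$. Since $\alpha_j^{\alpha_j}\ge\alpha_j!$,
$$\sum_{\deg\alpha=l}t_\alpha^2\le l^l\sum_{\deg\alpha=l}\prod_j\frac{x_j^{2\alpha_j}}{\alpha_j!}=\frac{l^l}{l!}|x|^{2l}\le\frac{l^l}{l!}\le e^{l-1}. \tag{9}$$
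If some $\alpha_j$ is odd, then $\theta=(1\pm t_\alpha)/2$ and $c=1/2$, so the monomial contributes at most $(\theta-c)^2/c=t_\alpha^2/2$. If $\alpha=2\alpha'$, then $c=0$ and it contributes $t_{\alpha'}^2$. Therefore $h_*\le\frac32\sum_{l=1}^de^{l-1}\le e^d$.

(b) Drop the index $i$. If $a\ne0$, evaluating (3) at $x_I=-ta/|a|$, with the other states zero, gives
$$0\le c-t|a|+\Lambda t^2/2\qquad(0<t\le1).$$
Take $t=\sqrt{2c/\Lambda}\le1$, or let $t\to0$ if $c=0$. This yields $|a|\le\sqrt{2\Lambda c}$, as in Glaeser's classical inequality. With $\rho=|x_I|$, it follows that
$$|\theta-c|\le\sqrt{2\Lambda c}\,\rho+\Lambda\rho^2/2 .$$
Hence $\sqrt\theta-\sqrt c\le\sqrt{\Lambda/2}\,\rho$.

We also have $\sqrt c-\sqrt\theta\le\sqrt{3\Lambda}\,\rho$. This is immediate if $\sqrt c\le\sqrt{3\Lambda}\,\rho$. Otherwise,
$$\sqrt c-\sqrt\theta\le\frac{|\theta-c|}{\sqrt c}\le\Big(\sqrt2+\frac1{2\sqrt3}\Big)\sqrt\Lambda\,\rho\le\sqrt{3\Lambda}\,\rho .$$
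Summing the squares and using $\sum_i|x_{I_i}|^2\le\Delta$ proves the claim. ∎

### B. Proof of Theorem 1

Fix $\theta=\theta(x)$ with $x\in\mathcal B_r$, and fix $y\in\mathbb R^N$. By separation, $\mathcal V$ is enclosing if, for every such pair,
$$y^\top v\ge y^\top\theta\quad\text{for some }v\in\mathcal V. \tag{10}$$

Parts (b) and (c) use the following *cutting rule*. If a sequence of nonnegative numbers has sum at most $J\kappa$, with $J\ge1$ an integer, one can delete fewer than $J$ indices so that each of the at most $J$ remaining runs has sum at most $\kappa$. To do so, scan from the left. Whenever the running sum exceeds $\kappa$, delete the current index and restart the sum. Each deletion consumes more than $\kappa$ of the total.

**Part (a).** Let $p_i=\max\{c_i,1/N\}\le1/2$, $z_i=\sqrt{\theta_i}-\sqrt{c_i}$, $\lambda=2h+2$ and $s=\lceil h\rceil+1$. Split the indices into $H=\{i:\theta_i>\lambda^2p_i\}$ and its complement $L$.

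*Step 1: the coordinates in $H$.* Here
$$z_i^2\ge(1-1/\lambda)^2\theta_i\ge\frac h{h+1}\theta_i .$$
Thus $\theta(H)\le s$ and $p(H)\le s/4$. The polytope $\{w\in[0,1]^H:w(H)\le s\}$ has binary vertices. Hence some binary $w$ with at most $s$ ones satisfies $y_H^\top w\ge y_H^\top\theta_H$. Since $1-t\ge4^{-t}$ on $[0,1/2]$, a sample agrees with $w$ on $H$ with probability at least
$$N^{-s}4^{-p(H)}\ge(2N)^{-s}.$$

*Step 2: the coordinates in $L$.* Round $\theta_i$ to an adjacent multiple $\theta_i'$ of $1/N$, upward if $y_i\ge0$ and downward otherwise. Let $\nu$ and $\mu$ be the product laws on $\{0,1\}^L$ with means $\theta'$ and $p_L$. Put
$$E=\{v\in\{0,1\}^L:y_L^\top v\ge y_L^\top\theta_L\}.$$
Form an array with $N$ rows by placing $N\theta_i'$ ones uniformly at random in column $i$, independently for $i\in L$. Each row has law $\nu$. The rows average to $\theta'$, so at least one belongs to $E$. Therefore $\nu(E)\ge1/N$.

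On $L$,
$$|\theta_i'-p_i|\le|\theta_i-c_i|+2/N\le(\lambda+1)\sqrt{p_i}\,|z_i|+2/N .$$
Using $1/N\le p_i\le1/2$, we obtain
$$\sum_v\frac{\nu(v)^2}{\mu(v)}=\prod_{i\in L}\Big(1+\frac{(\theta_i'-p_i)^2}{p_i(1-p_i)}\Big)\le\exp\big(4(\lambda+1)^2h+16\big).$$
By Cauchy–Schwarz, $\mu(E)\ge N^{-2}\exp(-4(\lambda+1)^2h-16)$.

*Step 3: all half-spaces at once.* By independence of the two groups, one sample satisfies $y^\top v\ge y^\top\theta$ with probability at least $\delta$. Half-spaces in $\mathbb R^N$ have VC dimension $N+1$. By Sauer's lemma, they cut out at most $(2^N+1)^{N+1}\le e^{(N+1)^2}$ subsets of $\{0,1\}^N$. Thus (10) fails for some pair $(\theta,y)$ with probability at most $e^{(N+1)^2-\delta M}\le\beta$. Taking $\beta=1/2$ gives the existence claim.

**Part (b).** *Construction.* Let $q$ be the power of two with $N\le q<2N$, and put
$$p_i=\max\{1,\lceil qc_i\rceil\}/q\in(0,1/2].$$
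Fix distinct elements $\alpha_1,\dots,\alpha_N$ of the field $\mathbb F_q$, and sets $U_i\subset\mathbb F_q$ with $|U_i|=qp_i$. Each polynomial $f$ of degree at most three over $\mathbb F_q$ defines a *word* $w\in\{0,1\}^N$, with $w_i=1$ exactly when $f(\alpha_i)\in U_i$. By interpolation, a uniformly random $f$ gives four-wise independent entries with means $p_i$.

Let $\mathcal V$ consist of all vectors obtained by dividing $\{1,\dots,N\}$ into at most $4J$ intervals and copying a word on each. Then
$$|\mathcal V|\le(Nq^4)^{4J}\le(2N)^{20J}.$$
A one-element interval can carry either binary value.

*Reduction to one run.* Now put $z_i=\sqrt{\theta_i}-\sqrt{p_i}$. Since $\sum_i(\sqrt{p_i}-\sqrt{c_i})^2\le N/q\le1$,
$$|z|^2\le(\sqrt h+1)^2\le J/3600 .$$
Apply the cutting rule to $(z_i^2)$ with $\kappa=1/3600$. At a deleted index, take $v_i=1$ if $y_i\ge0$ and $v_i=0$ otherwise. The following claim treats each run with at most three intervals, and so proves (10).

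**Claim.** If $|z_I|\le1/60$, then some word $w$, after at most one entry is reset to $1$, satisfies $y_I^\top w_I\ge y_I^\top\theta_I$.

*Step 1: the reset.* Let $b=\max\{0,\max_{i\in I}y_i\}$. If $b>0$, reserve an index with $y_i=b$ for the reset. There $\theta_i\le(2^{-1/2}+1/60)^2<0.6$, so the reset gains at least $0.4b$ over $y_i\theta_i$. Let $I'$ be the set of unreserved indices. It suffices to find a word with
$$y_{I'}^\top w_{I'}\ge y_{I'}^\top\theta_{I'}-0.4b. \tag{11}$$
For any $S\subseteq I'$ with $p(S)\le1/9$, expanding $\theta_i=(\sqrt{p_i}+z_i)^2$ gives
$$p(S)-2\sqrt{p(S)}\,|z_S|\le\theta(S)\le(1/3+1/60)^2<1/8. \tag{12}$$
If the support $S$ of $y_{I'}$ has $p(S)\le1/9$, then some word vanishes on $S$, by a union bound. Since $y_{I'}^\top\theta_{I'}\le b/8$, that word satisfies (11).

*Step 2: truncation.* Otherwise, by continuity, we can rescale $y$ and $b$ by a positive factor so that
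$$\sum_{i\in I'}p_i\min\{y_i^2,1\}=1/9 .$$
Put $H=\{i\in I':|y_i|>1\}$, $L=I'\setminus H$, $\tau=p(H)$ and $\omega=\sum_{i\in L}p_iy_i^2$. Then $\tau+\omega=1/9$.

On $H$ we have $y_i\le2b-1$, since either $y_i<-1$ or $1<y_i\le b$. Using (12) on $H$ and expanding $\theta_i$ on $L$,
$$y_H^\top\theta_H\le b/4-\tau+2\sqrt\tau\,|z_H|,\qquad y_L^\top\theta_L\le y_L^\top p_L+2\sqrt\omega\,|z_L|+b/3600 .$$
By Cauchy–Schwarz, $2\sqrt\tau|z_H|+2\sqrt\omega|z_L|\le1/90$. Thus (11) holds for any word with
$$w_H=0\quad\text{and}\quad X:=y_L^\top(w_L-p_L)\ge t:=1/90-\tau. \tag{13}$$

*Step 3: such a word exists.* For a random word, $X$ has mean zero and variance $\sigma^2\in[\omega/2,\omega]$. Its summands are bounded by one and four-wise independent, so $\mathbb EX^4\le\sigma^2+3\sigma^4$. Hölder's inequality $\mathbb EX^2\le(\mathbb E|X|)^{2/3}(\mathbb EX^4)^{1/3}$ gives
$$\mathbb EX_+=\tfrac12\mathbb E|X|\ge\frac{\sigma^2}{2\sqrt{1+3\sigma^2}}\ge0.21\,\omega. \tag{14}$$

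Suppose that no word satisfies (13). Then $(X-t)_+\le|X-t|\sum_{i\in H}w_i$ for every word. Conditioning on $w_i=1$, for $i\in H$, preserves the first two moments of $X$. Since $\sigma^2\le1/9$ and $|t|\le1/10$,
$$\mathbb E(X-t)_+\le\tau\sqrt{\sigma^2+t^2}\le0.35\,\tau. \tag{15}$$
On the other hand, $\mathbb E(X-t)_+\ge-t=\tau-1/90$. Hence $\tau<0.018$ and $\omega>0.093$. By (14) and $t\le1/90$,
$$\mathbb E(X-t)_+\ge0.21\,\omega-1/90>0.008>0.35\,\tau .$$
This contradicts (15) and proves the claim.

**Part (c).** We take the Cartesian product of one set for each group of indices.

On $\{i:c_i=0\}$, use all binary vectors with at most $s_0$ ones. There are at most $(N+1)^{s_0}$ of them. Their convex hull contains the corresponding part of $\theta$, as in Step 1 of part (a).

If $s_1=0$, the second group is empty, because every $\theta_i$ is nonconstant. Otherwise, take $N$ columns of the Sylvester–Hadamard matrix of order $q$, with $q$ as in part (b). Let $\mathcal H$ consist of the resulting rows and their negatives, so that $|\mathcal H|<4N$. The columns are orthogonal, so the mean of $(a^\top\eta)^2$ over the rows $\eta$ is $|a|^2$. Therefore
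$$\max_{\eta\in\mathcal H}a^\top\eta\ge|a|\qquad\forall a\in\mathbb R^N. \tag{16}$$

On $\{i:c_i>0\}$, use all vectors built as follows. Delete fewer than $s_1$ indices and give them binary values. On each remaining run, choose $\eta\in\mathcal H$ and set $v_i=c_i(1+\eta_i)\in[0,1]$. The number of such vectors is at most
$$(2N+1)^{s_1-1}(4N)^{s_1}\le(4N)^{2s_1-1}.$$

To verify (10), put $\zeta_i=\theta_i/c_i-1$ and apply the cutting rule to $(\zeta_i^2)$ with $\kappa=1$. At the deleted indices, choose $v_i$ by the sign of $y_i$. On a run $I$, apply (16) with $a_i=y_ic_i$ for $i\in I$ and $a_i=0$ elsewhere. Since $|\zeta_I|\le1$, this gives $a^\top\eta\ge a_I^\top\zeta_I$, which is $y_I^\top v_I\ge y_I^\top\theta_I$. ∎

### C. Proof of Theorem 4

(a) Here $N=n$, $c=0$ and $\sum_j\theta_j\le s|x|^2\le s$. For a set $S$ of size $s$, let $x$ equal $s^{-1/2}$ on $S$ and zero elsewhere. Then $\theta(x)$ is the indicator of $S$. This is an extreme point of $[0,1]^N$, so it must belong to $\mathcal V$.

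For (b) and (c), we use one observation. If $\theta\in\operatorname{conv}\mathcal V$, then some $v\in\mathcal V$ is supported within the support of $\theta$ and has at least $\sum_i\theta_i$ nonzero entries. Indeed, every point with positive weight in the convex combination has this support restriction. One of them has coordinate sum at least $\sum_i\theta_i$, and its entries are at most one.

(b) For a set $S$ of size $n/2$, let $x$ equal $(n/2)^{-1/2}$ on $S$ and zero elsewhere. Then $\theta(x)$ has support $S$ and coordinate sum $a=(n/2)^{1-\gamma/2}$. A fixed set of at least $a$ indices is contained in at most a fraction $2^{-a}$ of these sets $S$. Hence $|\mathcal V|\ge2^a$.

(c) The normalized functions are $\theta_{jl}=(x_j-x_l)^2/2$. Let $\eta\in\{\pm1\}^n$ have equally many entries of each sign, and put $x=\eta/\sqrt n$. Then $\theta(x)$ is supported on the pairs with $\eta_j\ne\eta_l$ and has coordinate sum $n/2$. Thus the support of some $v\in\mathcal V$ is a graph with at least $n/2$ edges that is properly two-colored by $\eta$.

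If a spanning forest of this graph has $\rho$ edges, then the graph has at most $\rho(\rho+1)/2$ edges. Hence $\rho\ge\sqrt n-1$. The graph has $n-\rho$ components, and so at most $2^{n-\rho}$ proper two-colorings. There are at least $2^n/(n+1)$ choices of $\eta$, which gives $|\mathcal V|\ge2^{\sqrt n-1}/(n+1)$. ∎
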